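# Must Model Error Propagate in Non-myopic Bayesian Optimization? A Horizon-Free Guarantee via Proximal Rollout

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-myopic Bayesian optimization (BO) plans several evaluations ahead with a Gaussian process (GP) that may be wrong. The rolling horizon theorem of Yue and Al Kontar accounts for this by charging one prediction error for every remaining stage. We show that no horizon factor is needed. We add a one-dimensional proximal step to rollout and prove that its true expected reward falls short of its simulated reward by at most $s\rho$. Here $s$ is a posterior standard deviation and $\rho$ is the distance between model and truth. With a full horizon, the method also retains its simulated improvement over any base heuristic, up to $2s\rho$. Both bounds hold for every budget, kernel and dimension, and no algorithm can lower either constant. For unmodified rollout with horizon $h$, we show that the worst-case loss has order $s\rho\sqrt h$. Exact dynamic programming has a horizon-free loss without modification.

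## 1 Introduction

Bayesian optimization uses a probabilistic surrogate to decide where to evaluate an expensive function. Greedy methods score a point by its immediate gain. Rollout scores it by simulating a base heuristic for several further steps (Lam et al., 2016). The simulated observations come from the surrogate, so a longer simulation appears to be more exposed to model error.

Yue and Al Kontar (2020) studied this trade-off. They showed that rollout improves on its base heuristic when the model is correct. For an incorrect model, their main theorem declares a horizon $h$ feasible when

$$\sum_{i=2}^{h}\alpha^{i-2}\phi(i)>\bar e\,\frac{1-\alpha^{n}}{1-\alpha}.\tag{1}$$

Here $\phi(i)$ is the profit of the $i$th simulated step, $\alpha$ is the discount factor, $n$ is the number of remaining stages, and $\bar e$ bounds the prediction error. Without discounting, the right side is $n\bar e$. It arises by subtracting an error term from each simulated reward, so (1) does not bound the reward earned on the true objective. This leaves open how much a wrong model really costs, and whether that cost must grow with the horizon.

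We answer both questions for the true expected reward. Let $s$ be the largest posterior standard deviation of an improvement over the incumbent. Let $\rho^2/2$ bound the relative entropy between the true and modeled laws of a run. Our results are as follows.

- A *proximal* version of rollout loses at most $s\rho$ against its forecast, at every horizon. The right side of (1) becomes $s\rho/\alpha$ (Theorem 2).
- With a full horizon, it beats the true reward of its base heuristic by the sum of its simulated gains, minus $2s\rho$ (Theorem 1). The constants 1 and 2 are optimal (Theorem 5).
- Unmodified rollout loses at most $6s\rho\sqrt h$, whatever the budget (Theorem 3). It can lose $s\rho\sqrt h/8$, so some modification is necessary (Theorem 6).
- Exact dynamic programming in the wrong model comes within $s\rho(2+\rho)$ of the best policy for the true model (Theorem 4).

Our main tool is the transport inequality of Talagrand (1996), used in the dual form of Bobkov and Götze (1999).

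Sec. 2 gives the setting and the algorithm. Sec. 3 proves the improvement guarantee, and Sec. 4 treats the rolling horizon. Sec. 5 contains two analytic case studies that establish sharpness. Sec. 6 discusses earlier work.

## 2 Background

### 2.1 Bayesian Optimization

We maximize $f$ over a finite set $\mathcal X$. No bound below depends on the size of this set. Fix any stage of the optimization, and suppose that $n$ evaluations remain.

The *model* $P$ is the current posterior $f\sim\mathcal{GP}(\mu_0,K_0)$, with hyperparameters held fixed. Under $P$, sampling $x$ returns $f(x)$ plus independent $N(0,\sigma^2(x))$ noise, where $\sigma(x)>0$. Choose an incumbent $\hat x_0\in\arg\max\mu_0$ and set

$$F(x)=f(x)-f(\hat x_0),\qquad s^2=\max_x\operatorname{Var}_PF(x)>0 .$$

Let $D_t=((x_1,y_1),\dots,(x_t,y_t))$ be the ordered list of new observations. The *innovation* $z_t$ is $y_t$ standardized by its predictive mean and standard deviation under $P$. Under $P$ and any sampling rule, the innovations are independent with law $\gamma=N(0,1)$. We write $Z$ for a variable with law $\gamma$ and $\Phi$ for its distribution function.

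A dataset is determined by its locations and innovations. We write $D\oplus(x,z)$ for $D$ extended by a sample at $x$ with innovation $z$.

Let $m_t(x)$ and $v_t(x)$ be the model's mean and variance of $F(x)$ given $D_t$. Gaussian conditioning gives

$$m_t(x)=m_0(x)+\sum_{i\le t}c_i(x)z_i,\qquad \sum_{i\le t}c_i(x)^2+v_t(x)=v_0(x)\le s^2,\tag{2}$$

where $c_i(x)=\operatorname{Cov}_P(F(x),z_i\mid D_{i-1})$. Both $c_i$ and $v_i$ depend only on the locations $x_1,\dots,x_i$.

Put $M_t=\max_xm_t(x)$. Then $M_0=0$ and $M_t\ge0$, and $M_t$ is a submartingale under $P$.

### 2.2 Dynamic Programming

A policy $\pi$ chooses $x_t$ from $D_{t-1}$ and a recommendation $\hat x_t$ from $D_t$, by universally measurable rules.

The *truth* $Q$ consists of any law of $f$ with integrable values, together with any mechanism that generates the observations. For $\alpha\in(0,1]$, the true reward is

$$J_Q(\pi)=\mathbb E_Q\sum_{t=1}^n\alpha^{t-1}\big[f(\hat x_t)-f(\hat x_{t-1})\big].$$

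The *standard recommendation* is a maximizer of $m_t$. With this rule, $J_P$ is the discounted sum of knowledge gradient (KG) rewards, which is the objective used by Yue and Al Kontar.

Let $G\in\{1,\dots,n\}$ be independent of the run, with $\Pr(G\ge t)=\alpha^{t-1}$. Summation by parts gives

$$J_Q(\pi)=\mathbb E_QF(\hat x_G).$$

For $h\le n$ we write $h_\alpha=\mathbb E[G\wedge h]=1+\alpha+\dots+\alpha^{h-1}$. The right side of (1) is then $\bar e\,n_\alpha$.

Let $\pi^*$ be the policy that solves the Bellman equation of $P$ at every dataset and uses the standard recommendation. Put $J^*=J_P(\pi^*)=\sup_\pi J_P(\pi)$.

### 2.3 Rollout

A base heuristic $\mathcal H$ is any Borel policy, for example KG. Its decisions depend only on the current dataset, so it is sequentially consistent in the sense of Bertsekas et al. (1997).

For $\lambda>0$ let $\mathcal C_\lambda[\psi]=\lambda^{-1}\log\mathbb Ee^{\lambda\psi(Z)}$, and let $\mathcal C_0[\psi]=\mathbb E\psi(Z)$. Fix $\lambda\ge0$. If $\mathcal H$ recommends $\hat x$ at $D_t$, put

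$$T(D_t)=m_t(\hat x)+\tfrac\lambda2v_t(\hat x).$$

For a *deadline* $d\le n$, set $U^d(D_d)=T(D_d)$. For $t=d,\dots,1$ define

$$\begin{aligned}
V^d(D_t)&=(1-\alpha)T(D_t)+\alpha U^d(D_t),\\
A^d(D_{t-1},x)&=\mathcal C_\lambda\big[z\mapsto V^d(D_{t-1}\oplus(x,z))\big],\\
U^d(D_{t-1})&=A^d(D_{t-1},\mathcal H(D_{t-1})).
\end{aligned}$$

By backward induction, these functions are bounded in absolute value by a constant plus $s\sum_i|z_i|$.

With $\lambda=0$ and the standard recommendation,

$$A^d(D_{t-1},x)=\mathbb E_P[M_{G\wedge d}\mid D_{t-1},\,G\ge t],\tag{3}$$

where the simulation samples $x$ and then follows $\mathcal H$. Up to the constant $M_{t-1}$, this is the usual rollout acquisition function with horizon $d-t+1$. For $\lambda>0$ the recursion is an optimistic form of that of Hansen and Sargent (1995). When $\alpha=1$ it is again a forward simulation, since $V^d(D)=\lambda^{-1}\log\mathbb E_P[e^{\lambda F(\hat x_d)}\mid D]$.

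Our algorithm keeps the real dataset $D_t$ and a *planning dataset* $\tilde D_t$. The two have the same locations.

> **Algorithm 1: Proximal rollout.** Choose $\theta>0$ and $\lambda\ge0$. Set $\tau=\theta+\lambda$ and $\tilde D_0=D_0$. For $t=1,\dots,n$:
>
> 1. Choose a deadline $d_t\in\{t,\dots,n\}$.
> 2. Sample at a maximizer $x_t$ of $A^{d_t}(\tilde D_{t-1},\cdot)$. Call the maximum $q_t$.
> 3. Compute the innovation $z_t$ from the real data.
> 4. Set $\tilde D_t=\tilde D_{t-1}\oplus(x_t,\tilde z_t)$, where $\tilde z_t$ maximizes
> $$z\mapsto V^{d_t}(\tilde D_{t-1}\oplus(x_t,z))-\frac{(z-z_t)^2}{2\tau}.$$
> 5. Recommend the point that $\mathcal H$ recommends at $\tilde D_t$.

*Plain rollout* takes $\lambda=0$ and replaces step 4 by $\tilde z_t=z_t$. A fixed rolling horizon $h$ corresponds to $d_t=\min\{t-1+h,n\}$.

We write the proofs for an exact maximizer in step 4. If none exists, take a universally measurable $(\eta/n)$-maximizer, which always exists (Bertsekas and Shreve, 1978, Proposition 7.50). This lowers the guarantees by at most the arbitrary constant $\eta>0$.

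With $d_0=d_1$, define the *simulated gain* at stage $t$ by

$$g_t=q_t-U^{d_{t-1}}(\tilde D_{t-1}).$$

The gains are nonnegative in two cases.

- **(G1)** The deadline is constant. The heuristic's point is then a candidate in step 2.
- **(G2)** The deadlines are nondecreasing, $\lambda=0$, and the recommendation is standard. By (3) and the submartingale property of $M_t$, the value $U^d$ is then nondecreasing in $d$.

## 3 Rollout Performance Guarantees

We use two standard inequalities.

- **Talagrand (1996).** Every law $\nu$ on $\mathbb R$ satisfies $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance.
- **Gibbs.** For $\lambda>0$, $\ \mathbb E_\nu Y\le\lambda^{-1}\big(\log\mathbb E_\mu e^{\lambda Y}+\mathrm{KL}(\nu\|\mu)\big)$. Equality holds when $d\nu\propto e^{\lambda Y}d\mu$.

**Definition 1.** The *record* of a run is $(G,D_G,F(\hat x_G))$. The truth is *$\rho$-close* if, for every policy, the law of the record under $Q$ has relative entropy at most $\rho^2/2$ with respect to its law under $P$.

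Several results need only a weaker condition on one-step predictions.

**Definition 2.** Let $\varepsilon_t=W_2(\mathrm{Law}_Q(z_t\mid D_{t-1}),\gamma)$. With the convention $0/0=0$, let

$$\beta_t=\frac{|\mathbb E_Q[F(\hat x_t)\mid D_t]-m_t(\hat x_t)|}{\sqrt{v_t(\hat x_t)}}.$$

The truth is *weakly $\rho$-close* if $\mathbb E_Q\big[\sum_{t\le G}\varepsilon_t^2+\beta_G^2\big]\le\rho^2$ for every policy.

To compare the definitions, let $\kappa_t$ be the relative entropy between the true and modeled laws of $z_t$ given $D_{t-1}$. Define $\kappa'_t$ in the same way for $F(\hat x_t)$ given $D_t$. By the chain rule, Definition 1 says that

$$\mathbb E_Q\Big[\sum_{t\le G}\kappa_t+\kappa'_G\Big]\le\rho^2/2.\tag{4}$$

Talagrand's inequality gives $\varepsilon_t^2\le2\kappa_t$ and $\beta_t^2\le2\kappa'_t$. Hence a $\rho$-close truth is weakly $\rho$-close. Sec. 4.1 gives values of $\rho$ for common kinds of error.

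We first analyze a single proximal step. The next lemma is a form of the infimal convolution inequalities of Bobkov and Götze (1999) and Bobkov et al. (2001). It requires no continuity of $\psi$. This matters because the value of a heuristic can jump when its decision changes.

**Lemma 1.** *Let $\psi$ be Borel with at most linear growth, and let $\zeta$ satisfy $W_2(\mathrm{Law}(\zeta),\gamma)=\varepsilon<\infty$. Then*

$$\mathbb E\sup_z\Big\{\psi(z)-\frac{(z-\zeta)^2}{2\tau}\Big\}\ge\mathcal C_\lambda[\psi]-\frac{\varepsilon^2}{2\theta}.$$

*Proof.* If $\lambda=0$, couple $\zeta$ and $Z$ optimally and take $z=Z$.

If $\lambda>0$, let $Z'$ have the law $d\nu\propto e^{\lambda\psi}d\gamma$. Couple $\zeta$, $Z$ and $Z'$ through their quantile functions, which is optimal for each pair. By Cauchy–Schwarz,

$$\frac{(Z'-\zeta)^2}{\tau}\le\frac{(Z'-Z)^2}{\lambda}+\frac{(Z-\zeta)^2}{\theta}.$$

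Take $z=Z'$ and apply Talagrand's inequality. The expected supremum is at least

$$\mathbb E\psi(Z')-\frac{\mathrm{KL}(\nu\|\gamma)}{\lambda}-\frac{\varepsilon^2}{2\theta}.$$

The first two terms equal $\mathcal C_\lambda[\psi]$, by the equality case of the Gibbs inequality. ∎

**Lemma 2.** *If the truth is weakly $\rho$-close, then Algorithm 1 with any deadlines satisfies*

$$J_Q(\mathrm{prox})\ge q_1+\mathbb E_Q\sum_{t=2}^Gg_t-\frac{\tau s^2}2-\frac{\rho^2}{2\theta}.$$

*Proof.* Write $T_t=T(\tilde D_t)$, $V_t=V^{d_t}(\tilde D_t)$ and $p_t=(\tilde z_t-z_t)^2/(2\tau)$.

Each $z_t$ is square integrable under $Q$. Comparing $\tilde z_t$ with the candidate $z_t$ in step 4 shows inductively that $|\tilde z_t|\le C(1+\sum_{i\le t}|z_i|)$ for a constant $C$. All terms below are therefore integrable.

Apply Lemma 1 conditionally on $D_{t-1}$:

$$\mathbb E_Q[V_t-p_t\mid D_{t-1}]\ge q_t-\frac{\varepsilon_t^2}{2\theta}.\tag{5}$$

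We have $V_n=T_n$, and $V_t=(1-\alpha)T_t+\alpha(q_{t+1}-g_{t+1})$ for $t<n$. Multiplying by $\alpha^{t-1}$ and summing gives

$$\mathbb E_Q\sum_{t\le G}V_t=\mathbb E_QT_G+\mathbb E_Q\sum_{t=2}^G(q_t-g_t).$$

Sum (5) with the same weights. The terms $q_2,\dots,q_n$ cancel, leaving

$$\mathbb E_Q\Big[T_G-\sum_{t\le G}p_t\Big]\ge q_1+\mathbb E_Q\sum_{t=2}^Gg_t-\frac1{2\theta}\mathbb E_Q\sum_{t\le G}\varepsilon_t^2.\tag{6}$$

It remains to pass from the planning data to the real data. Fix $t$ and let $x=\hat x_t$. Let $\tilde m_t$ be the posterior mean at $\tilde D_t$. The two datasets have the same locations, so they share $c_i$ and $v_t$. By (2) and Young's inequality,

$$\begin{aligned}
\mathbb E_Q[F(x)\mid D_t]&\ge\tilde m_t(x)+\sum_{i\le t}c_i(x)(z_i-\tilde z_i)-\beta_t\sqrt{v_t(x)}\\
&\ge T_t-\frac\lambda2v_t(x)-\sum_{i\le t}\Big(p_i+\frac\tau2c_i(x)^2\Big)-\frac{\beta_t^2}{2\theta}-\frac\theta2v_t(x)\\
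&\ge T_t-\sum_{i\le t}p_i-\frac{\beta_t^2}{2\theta}-\frac{\tau s^2}2 .
\end{aligned}$$

Take expectations, average over $t$ with the law of $G$, and use (6) and Definition 2. ∎

**Theorem 1 (Rollout improvement under a wrong model).** *Let the truth be $\rho$-close with $\rho>0$. Run Algorithm 1 with $d_t=n$ and $\theta=\lambda=\rho/s$. For every base heuristic, all gains $g_t$ are nonnegative and*

$$J_Q(\mathrm{prox})-J_Q(\mathcal H)\ge\mathbb E_Q\sum_{t=1}^n\alpha^{t-1}g_t-2s\rho.\tag{7}$$

*Proof.* The gains are nonnegative by (G1). Along a run of $\mathcal H$, the Gibbs inequality gives

$$\mathbb E_Q[F(\hat x_t)\mid D_t]\le T(D_t)+\frac{\kappa'_t}{\lambda},\qquad \mathbb E_Q[V^n(D_t)\mid D_{t-1}]\le U^n(D_{t-1})+\frac{\kappa_t}{\lambda}.$$

Sum the second inequality with weights $\alpha^{t-1}$. The same cancellation as in (6) yields

$$\mathbb E_QT(D_G)\le U^n(D_0)+\frac1\lambda\mathbb E_Q\sum_{t\le G}\kappa_t .$$

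Together with the first inequality and (4), this shows that for any $\lambda>0$,

$$J_Q(\mathcal H)\le U^n(D_0)+\frac{\rho^2}{2\lambda}.\tag{8}$$

Subtract (8) from Lemma 2 and use $q_1=U^n(D_0)+g_1$. The total penalty is

$$\frac{(\theta+\lambda)s^2}2+\frac{\rho^2}{2\theta}+\frac{\rho^2}{2\lambda}=2s\rho.\qquad∎$$

Both rewards in (7) are measured under the truth. As $\rho\downarrow0$, we recover the classical improvement property.

Identity (2) explains why no horizon appears. An adjusted observation may change every later decision. But whichever point is finally recommended, its squared sensitivities to all the adjustments add up to at most $s^2$.

## 4 Deciding on the Rolling Horizon

We first relate $\rho$ to concrete errors in the GP. We then give the horizon rule and examine what happens without the proximal step.

### 4.1 Error Bound on the GP

**Proposition 1.** *The truth is $\rho$-close in each of the following cases.*

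*(a) The noise model is correct and $\mathrm{KL}(\mathrm{Law}_Qf\,\|\,\mathrm{Law}_Pf)\le\rho^2/2$. Here $\rho$ does not depend on $n$.*

*(b) The law of $f$ is correct, but each observation has an added bias of size at most $\bar e$. The bias may depend on $f$, on the past, and on randomness independent of the noise. Here $\rho=\bar e\sqrt{n_\alpha}/\sigma$, where $\sigma=\min_x\sigma(x)$.*

*(c) The noise model is correct and $f\sim\mathcal{GP}(\mu_0,K)$, where $(1-\epsilon)K_0\preceq K\preceq(1+\epsilon)K_0$ and $\epsilon\le1/2$. Here $\rho=\epsilon\sqrt{3(n_\alpha+1)}$.*

*Proof.* Part (a) is the data processing inequality.

For (b), condition on $f$, $G$ and the extra randomness. Each of the $G$ observations contributes at most $\bar e^2/(2\sigma^2)$ to the relative entropy. Average, and apply data processing.

For (c), condition on $G=j$. Write $f-\mu_0$ and the standardized noises as linear functions of a vector $\xi$. We can choose it with law $N(0,I)$ under $P$ and $N(0,C)$ under $Q$, where $\|C-I\|\le\epsilon$.

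Let $z_{j+1}=(F(\hat x_j)-m_j(\hat x_j))/\sqrt{v_j(\hat x_j)}$. If this variance vanishes, use an extra independent standard coordinate of $\xi$ instead. The record is a function of $z_1,\dots,z_{j+1}$. Moreover $z_t=\langle u_t,\xi\rangle$, where the $u_t$ are orthonormal and $u_t$ is determined by $z_{<t}$.

Under $Q$, the law of $z_t$ given $z_{<t}$ is $N(b_t,r_t)$ with $|r_t-1|\le\epsilon$. Twice its relative entropy with respect to $\gamma$ is

$$b_t^2+r_t-1-\log r_t\le b_t^2+\epsilon^2 .$$

By Gaussian conditioning, $C^{-1}\mathbb E_Q[\xi\mid z_{<t}]$ lies in the span of $u_1,\dots,u_{t-1}$. Hence

$$b_t=\mathbb E_Q[\langle u_t,w\rangle\mid z_{<t}],\qquad\text{where } w=(I-C^{-1})\,\mathbb E_Q[\xi\mid z_{\le j+1}].$$

Each measurement lowers the trace of the conditional covariance of $C^{-1/2}\xi$ by one. Thus $\mathbb E_Q\|C^{-1/2}\mathbb E_Q[\xi\mid z_{\le j+1}]\|^2=j+1$. The inequalities of Jensen and Bessel now give

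$$\mathbb E_Q\sum_tb_t^2\le\mathbb E_Q\|w\|^2\le\|(I-C^{-1})C^{1/2}\|^2(j+1)\le2\epsilon^2(j+1).$$

Twice the total relative entropy is therefore at most $3\epsilon^2(j+1)$. Average over $G$. ∎

Case (b) covers any objective within uniform distance $\bar e$ of a draw from the model. One applies the results to the draw. Replacing the draw by the objective then changes each reward $J_Q$ by at most $2\bar e$.

### 4.2 The Horizon Rule

From now until the end of Sec. 4.2, and in Theorem 3, $\mathcal H$ uses the standard recommendation. With $\lambda=0$, define the *forecast* of horizon $h$ and its profits $\phi(i)$ by

$$q(h)=\max_xA^h(D_0,x)=\sum_{i=1}^h\alpha^{i-1}\phi(i).$$

By (3), the profits are nonnegative and $\phi(1)$ is the greedy KG reward. With $\lambda=\rho/s$, define also the *advantage*

$$\Delta(h)=\max_xA^h(D_0,x)-U^h(D_0).$$

Both quantities are computed from the model.

**Theorem 2 (The horizon-free rolling horizon theorem).** *Let $1\le h\le n$ and $\rho>0$.*

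*(a) Run Algorithm 1 with $\lambda=0$, $\theta=\rho/s$, $d_1=h$ and any nondecreasing deadlines. For every weakly $\rho$-close truth,*

$$J_Q(\mathrm{prox})\ge q(h)-s\rho.\tag{9}$$

*In particular, the true reward exceeds the greedy reward $\phi(1)$ whenever*

$$\sum_{i=2}^h\alpha^{i-2}\phi(i)>\frac{s\rho}{\alpha}.\tag{10}$$

*(b) Let the truth be $\rho$-close for the budget $h$. Run Algorithm 1 for $h$ stages with deadline $h$ and $\theta=\lambda=\rho/s$. Its true reward over these stages exceeds that of $\mathcal H$ by at least $\Delta(h)-2s\rho$.*

*Proof.* In (a), the gains are nonnegative by (G2), and $q_1=q(h)$. The penalty in Lemma 2 equals $s\rho$. Part (b) is Theorem 1 with budget $h$, for which $g_1=\Delta(h)$. ∎

Condition (10) uses the same one-step greedy benchmark as (1). Part (b) gives a stronger conclusion: if $\Delta(h)>2s\rho$, lookahead beats the heuristic when both run for $h$ stages on the true objective. In either case, one can choose the smallest horizon that passes the test.

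The error measures in (1) and (10) differ, and the thresholds compare as follows.

- If the model is correct, the threshold in (10) can be taken arbitrarily small. The one in (1) stays positive, because a correct GP still has prediction error.
- In case (a) of Proposition 1, the loss in (9) is independent of the budget.
- For a uniform error $\bar e$ around a model draw, the loss is at most $2\bar e+(s/\sigma)\bar e\sqrt{n_\alpha}$. This grows as the square root of the factor $n_\alpha$ in (1).

An inaccurate guess $\rho_0$ of the radius still gives a guarantee. With $\theta=\rho_0/s$, Lemma 2 bounds the loss by $s(\rho_0+\rho^2/\rho_0)/2$.

### 4.3 Lookahead Without the Proximal Step

For plain rollout, the penalty depends on the rolling horizon but has no factor for the budget.

**Theorem 3.** *If the truth is $\rho$-close, plain rollout with rolling horizon $h$ satisfies*

$$J_Q(\mathrm{plain})\ge q(h)-6s\rho\sqrt{h_\alpha}.$$

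*Proof.* Put $q=q(h)$ and $L=s\sqrt{h_\alpha}$. We work under $P$ until the last step. Let $\mathcal G_t$ be generated by $D_{t\wedge G}$ and $G\wedge(t+1)$.

*Step 1: a submartingale.* Let $Y_t=M_G$ if $G\le t$, and $Y_t=q_{t+1}$ otherwise. By (G2), $Y_t$ is a submartingale, with $Y_0=q$ and $Y_n=M_G$.

By (2), $M_{t+j}\le M_t+s\|(z_{t+1},\dots,z_{t+j})\|$. So (3) and Jensen's inequality give $Y_t\le M_{t\wedge G}+L$. In particular $0\le q\le L$.

*Step 2: stopping at a level.* Fix $\ell\ge0$. Let $t_\ell$ be the first $t\le G$ with $M_t>\ell$, or $\infty$ if there is none. Put $p=P(t_\ell<\infty)$.

Given $D_{t-1}$, the variable $M_t$ is a convex $s$-Lipschitz function of $z_t$ that equals $M_{t-1}$ at zero. If $M_{t-1}\le\ell$, it is at most $\ell$ exactly on an interval containing zero. Outside this interval, it exceeds $\ell$ by at most $s$ times the distance to the interval. Since $\mathbb E[Z-r\mid Z>r]\le1$ for $r\ge0$, the mean overshoot given a crossing is at most $s$. Optional stopping gives

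$$q\le\mathbb E_P[M_G;\,t_\ell=\infty]+(\ell+s+L)p.$$

On $\{t_\ell<\infty\}$ we have $M_G\ge m_G(\hat x_{t_\ell})>\ell+R$, where $R=m_G(\hat x_{t_\ell})-M_{t_\ell}$. Given $\mathcal G_{t_\ell}$, the variable $R$ has mean zero and variance at most $s^2$, by (2). Its negative part therefore has mean at most $s/2$. By Cantelli's inequality, $R\ge-s$ with probability at least $1/2$.

With $L'=L+3s/2$, these facts give

$$\mathbb E_P\min(M_G,\ell)\ge q-L'p\ge q-2L'\,P(M_G+s>\ell).\tag{11}$$

*Step 3: averaging over levels.* For $r>0$ let $u(y)=(1-e^{-ry})/r$ and $\bar u=\mathbb E_Pu(M_G)$. Integrate (11) against $re^{-r\ell}d\ell$:

$$\bar u\ge q-2L'r\,\mathbb E_Pu(M_G+s)\ge q-2L'r(\bar u+s).$$

Whether $\bar u\ge q$ or $\bar u<q$, it follows that $\bar u\ge q-2L'r(q+s)$.

*Step 4: change of measure.* The Gibbs inequality for $-M_G$ gives

$$\mathbb E_QM_G\ge-\frac1r\log(1-r\bar u)-\frac{\rho^2}{2r}\ge q-2L'r(q+s)-\frac{\rho^2}{2r}.$$

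Optimizing over $r$ makes the loss $2\rho\sqrt{L'(q+s)}$. This is at most $2\sqrt5\,\rho L$, because $s\le L$ and $q\le L$. Finally,

$$J_Q(\mathrm{plain})\ge\mathbb E_QM_G-s\,\mathbb E_Q\beta_G\ge\mathbb E_QM_G-s\rho,$$

and $1+2\sqrt5<6$. ∎

The next result shows that depth alone does not cause the factor $\sqrt{h_\alpha}$. The deepest planner has no such factor, and it needs no knowledge of $\rho$.

**Theorem 4.** *Let the truth be $\rho$-close with $\rho>0$. Then*

$$J_Q(\pi^*)\ge J^*-s\rho(1+\rho),\qquad J_Q(\pi)\le J^*+s\rho\quad\text{for every Borel policy }\pi .$$

*Hence $\pi^*$ is within $s\rho(2+\rho)$ of the best such policy for $Q$.*

*Proof.* For the second inequality, take $\mathcal H=\pi$, $\lambda=\rho/s$ and $d_t=n$. Apply Lemma 2 with $P$ as the truth and let $\theta\downarrow0$. This gives $J^*\ge U^n(D_0)-\lambda s^2/2$. Now use (8).

For the first inequality, fix $D_{t-1}$. Let $\psi(z)$ be the optimal value of $\mathbb E_P[F(\hat x_G)\mid G\ge t]$ from the dataset $D_{t-1}\oplus(x_t,z)$.

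After an innovation $z'$, one may follow the continuation that $\pi^*$ uses after $z$, viewed as a function of the later innovations. By (2) and optimality,

$$\psi(z')\ge\psi(z)+(z'-z)\,\mathbb E_P[c_t(\hat x_G)\mid D_{t-1},\,z_t=z,\,G\ge t].$$

Put $a_t=\mathbb E_P[c_t(\hat x_G)^2\mid D_{t-1},G\ge t]$. Couple the true innovation optimally with $Z$. The inequalities of Cauchy–Schwarz and Jensen give

$$\mathbb E_Q[\psi(z_t)\mid D_{t-1}]\ge\mathbb E\psi(Z)-\varepsilon_t\sqrt{a_t}.$$

By the Bellman equation, these inequalities telescope as in (6), with zero gains. Therefore

$$J_Q(\pi^*)\ge J^*-\mathbb E_Q\Big[\sum_{t\le G}\varepsilon_t\sqrt{a_t}+\beta_G\sqrt{v_G(\hat x_G)}\Big]\ge J^*-\rho\sqrt{\mathbb E_QS},$$

where $S=\sum_{t\le G}a_t+v_G(\hat x_G)$.

To bound $\mathbb E_QS$, write $S=\sum_{t=0}^nB_t$ with

$$B_t=\mathbf 1_{\{G>t\}}a_{t+1}+\mathbf 1_{\{G=t\}}v_t(\hat x_t).$$

Each $B_t$ is nonnegative and $\mathcal G_t$-measurable. By (2), $\mathbb E_P[\sum_{i\ge t}B_i\mid\mathcal G_t]\le s^2$.

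We now use the moment argument of Khas'minskii (1959). We have $S^j\le j!\sum_{t_1\le\dots\le t_j}B_{t_1}\cdots B_{t_j}$. Conditioning successively, starting from the last index, gives $\mathbb E_PS^j\le j!\,s^{2j}$. Hence $\mathbb E_Pe^{cS/s^2}\le1/(1-c)$ for $0<c<1$.

Since $S$ is a function of the record, the Gibbs inequality with $c=\rho/(1+\rho)$ gives

$$\frac{\mathbb E_QS}{s^2}\le\frac{1+\rho}{\rho}\Big(\log(1+\rho)+\frac{\rho^2}2\Big)\le(1+\rho)^2.\qquad∎$$

## 5 Case Study

We analyze two families of instances. In both, $\alpha=1$, the noise variance is 1, and $s=1$. The incumbent is a point $o$ with known value $f(o)=0$.

### 5.1 The Constants Are Optimal

**Theorem 5.** *Let $\rho,\eta>0$. For each inequality below, there are a model, a heuristic and a $\rho$-close truth such that every policy $\pi$ satisfies it:*

$$J_Q(\pi)\le q(n)-(1-\eta)s\rho,\qquad J_Q(\pi)-J_Q(\mathcal H)\le g_1-(2-\eta)s\rho.$$

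*Here $g_1$ is the first gain in Theorem 1. Thus no algorithm improves the constants in (9) and (7), even if it knows $Q$.*

*Proof.* Take $a,b>0$ with $a^2+b^2=1$, and take $\Gamma>0$. Besides $o$, there are two blocks of $m$ points, with

$$f(+,j)=a\xi_0+b\xi_j^+,\qquad f(-,j)=-a\xi_0+b\xi_j^--\Gamma .$$

Under $P$ all the $\xi$'s are independent standard normals. Under $Q$ the mean of $\xi_0$ is changed to $-\rho$. This truth is $\rho$-close by Proposition 1(a). Put $B=b\,\mathbb E\max_j\xi_j^+$.

Under $Q$, the two block maxima have means $B-a\rho$ and $B+a\rho-\Gamma$. Each has variance at most 1, by the Gaussian Poincaré inequality. Also $B\to\infty$ with $m$. So as $m,\Gamma\to\infty$, every policy with any budget satisfies

$$J_Q(\pi)\le\mathbb E_Q\max f=B-a\rho+o(1).$$

Let $\mathcal H$ start at $(-,1)$ and cycle through the block that contains the first sample. It uses the minus block if that sample is $o$. As $n\to\infty$, the posterior means on the explored block converge to $f$ almost surely, under both $P$ and $Q$.

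With the standard recommendation, the first sample $(+,1)$ shows that $\liminf_nq(n)\ge B$. The shortfall against the forecast is thus at least $a\rho-o(1)$.

For the second inequality, let $\mathcal H$ recommend the best posterior mean in the explored block. By dominated convergence, $J_Q(\mathcal H)\to B+a\rho-\Gamma$. Under $P$, the two blocks have the same law apart from the shift $\Gamma$. So for every $\lambda$,

$$g_1\ge A^n(D_0,(+,1))-A^n(D_0,(-,1))=\Gamma .$$

Hence $J_Q(\pi)-J_Q(\mathcal H)\le g_1-2a\rho+o(1)$.

To finish, choose $a$ close to 1, then $m$ and $\Gamma$ large, and then $n$ large. ∎

### 5.2 Plain Rollout Propagates Error

**Theorem 6.** *Let $0<\rho\le1$. For all sufficiently large even $n$, there are a model, a heuristic with the standard recommendation, and a $\rho$-close truth such that plain rollout with $h=n$ satisfies*

$$q(h)-J_Q(\mathrm{plain})=J_Q(\mathcal H)-J_Q(\mathrm{plain})\ge\frac{s\rho\sqrt h}{8}.$$

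*Proof.* Put $m=n/2$ and $\delta=\rho/\sqrt2$.

*The model.* Besides $o$, the domain has three independent parts.

- There are two *gates* $a$ and $b$, each with known value $-1$.
- There are $n$ *decoys*, with independent $N(0,1)$ values.
- There is a finite set $\mathcal N$ of unit vectors in $\mathbb R^m$, with $f(u)=\langle u,\xi\rangle-1$ and $\xi\sim N(0,I_m)$. It contains the basis vectors $e_1,\dots,e_m$. It also satisfies $\max_{u\in\mathcal N}\langle u,w\rangle\ge(1-1/m)\|w\|$ for all $w$.

*The heuristic.* Each gate has a script. The script samples that gate $m$ times and computes $m^{-1/2}\sum_{t\le m}z_t$. The test is passed if this number exceeds $0$ at gate $a$, or exceeds $-\delta$ at gate $b$. After a pass, the script samples $e_1,\dots,e_m$.

The heuristic starts at $a$ and continues whichever script the dataset has followed so far. Once the dataset has left both scripts or failed the test, it samples only $o$.

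After a completed script, the posterior mean $w$ of $\xi$ has law $N(0,I_m/2)$. The expected reward is then

$$B=\mathbb E\big(\max_{u\in\mathcal N}\langle u,w\rangle-1\big)^+\ge\sqrt n/2-O(1).$$

*The truth.* Observations are biased by $+\bar e$ at $a$ and by $-\bar e$ at $b$, where $\bar e=\rho/\sqrt n$. This truth is $\rho$-close by Proposition 1(b). The test statistic has mean $\delta$ at $a$ and $-\delta$ at $b$. Gate observations are independent of $f$, so the model's posterior for $f$ remains correct. In particular $J_Q(\mathcal H)=\Phi(\delta)B$.

*The first decision.* The acquisition value is $B/2$ at $a$, $\Phi(\delta)B$ at $b$, and at most 1 elsewhere. For large $n$, rollout therefore starts at $b$, and $q(n)=\Phi(\delta)B$.

Let $E$ be the event that rollout takes its first $m$ samples at $b$ and passes the test. This requires the first $m$ noise variables to have a positive sum. Hence $Q(E)\le1/2$.

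*Rollout enters $\mathcal N$ only after passing.* Consider a stage with no earlier pass and no earlier sample in $\mathcal N$. Let $M\ge0$ be the current best posterior mean. Neither a decoy nor a point of $\mathcal N$ continues a script. The acquisition value of such a point is therefore $M$ plus its one-step gain.

An unsampled decoy exists, and its gain is $\mathbb E(Z/\sqrt2-M)^+$. The gain at a point of $\mathcal N$ is at most

$$\mathbb E\big(|Z|/\sqrt2-1-M\big)^+\le\frac2e\,\mathbb E\big(Z/\sqrt2-M\big)^+.$$

Here we used that the normal density at $z+\sqrt2$ is at most $e^{-1}$ times its value at $z\ge0$. The decoy is strictly better.

*The true reward.* Let $w_n=\mathbb E[\xi\mid D_n]$. Outside $E$ we have $w_n=0$. On $E$, at most $m$ samples fall in $\mathcal N$. A sample at $u$ lowers the trace of the posterior covariance $\Sigma\preceq I$ of $\xi$ by

$$\frac{\|\Sigma u\|^2}{1+u^\top\Sigma u}\le\frac12 .$$

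So $\mathbb E_Q[\|w_n\|^2\mid D_m]\le m/2$ on $E$. The incumbent and the decoys contribute at most $\sqrt{2\log(n+1)}$ in expectation. Therefore

$$J_Q(\mathrm{plain})=\mathbb E_QM_n\le\sqrt{2\log(n+1)}+\mathbb E_Q\|w_n\|\le\sqrt{2\log(n+1)}+\sqrt n/4 .$$

By concavity, $\Phi(\delta)-\tfrac12\ge\rho\big(\Phi(1/\sqrt2)-\tfrac12\big)\ge0.26\rho$. The loss is thus at least $0.13\rho\sqrt n-O(\sqrt{\log n})$. This exceeds $\rho\sqrt n/8$ for large $n$. ∎

On this instance, an error of size $\bar e$ at two points puts plain rollout at least $n\bar e/8$ behind its own heuristic. The linear accumulation anticipated in (1) can therefore occur. By Theorem 1, proximal rollout on the same instance is at most $2\bar e\sqrt n$ behind.

## 6 Literature Review

### 6.1 Nonmyopia

The improvement property of rollout is classical (Bertsekas et al., 1997). Lam et al. (2016) applied rollout to BO. The closest work to ours is Yue and Al Kontar (2020), from whom we take the discounted formulation and the idea of weighing simulated profit against model error.

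Lee et al. (2020) reduced the cost of rollout and found empirically that longer horizons are more sensitive to a wrong kernel. Theorems 3 and 6 give a worst-case rate for this kind of sensitivity. More recently, Takeno (2026) studied regret guarantees for one-step lookahead. Vu et al. (2026) certified two-step improvements in freeze–thaw BO, with a guarantee that holds under the surrogate.

### 6.2 Planning with a Wrong Model

In reinforcement learning, the choice of horizon under model error was studied by Jiang et al. (2015) and Xiao et al. (2019). Petrik et al. (2016) studied safe improvement over a baseline.

Simchowitz et al. (2021) bounded the effect of a wrong prior on the cumulative reward of posterior sampling methods, including a Monte Carlo version of KG. Their bound is proportional to the total variation distance, the reward range and the squared horizon, and it is tight in their setting. Our objective and distance differ from theirs. A direct change of measure in our setting would still pay for the spread of the reward, which is of order $s\sqrt n$ in Sec. 5.2. The proximal step removes this factor.

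Backhoff-Veraguas et al. (2020) and Bartl and Wiesel (2023) studied the stability of multiperiod problems in adapted Wasserstein distance. Definition 2 and the upper bound in Theorem 4 are in that spirit. We need no regularity of the heuristic's value function.

### 6.3 Transport and Online Adjustment

Infimal convolution was developed as a tool for concentration by Maurey (1991), Bobkov and Götze (1999) and Bobkov et al. (2001). Lemma 1 belongs to that theory.

Changing a random sequence online to raise a conditional expectation is the method of Etesami et al. (2020). Beigi et al. (2025) gave an online form of Talagrand's inequality. Brustle et al. (2020) made auctions robust by altering reports before passing them to a fixed mechanism.

Our contribution is to combine such an adjustment with rollout and with identity (2). The identity bounds the total cost of the adjustments, although they change the sampling locations. We know of no earlier horizon-free guarantee for rollout under a mis-specified GP.

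## Conclusion

For a given distance $\rho$ between model and truth, the cost of planning with a wrong GP need not grow with the horizon. Plain rollout can lose order $s\rho\sqrt h$ against its forecast. One proximal step per stage reduces this to $s\rho$, which is optimal.

Our analysis assumes exact expectations and fixed hyperparameters, and the optimal constants require a bound on $\rho$. The heuristic in Theorem 6 was built for the purpose. We do not know whether plain rollout of KG itself attains the $\sqrt h$ rate, or whether the $\rho^2$ term in Theorem 4 is necessary.
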